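# LOWER-LEVEL DUALITY BASED PENALTY METHODS CAN FREEZE THE HYPERPARAMETER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The lower-level duality based penalty method (LDPM) tunes a regularization weight by adding $\beta$ times a duality gap to the validation loss. Global minimizers of the penalized problem become accurate as $\beta$ grows. We show that this guarantee has no counterpart for local minimizers or for the iterates, even with one regularizer and a validation curve that is a parabola on the search interval.

We construct a Lasso instance with $d$ features and condition number $O(d^3)$ whose penalized problem has a local minimizer in every subinterval of length $\mathrm{poly}(d)/\beta+2^{-\Omega(d)}$. We then run projected gradient descent with standard step sizes, from an exact lower-level solution well inside the interval, under any nondecreasing penalty schedule that starts above a polynomial threshold. The hyperparameter cannot move by a constant until $\beta$ is doubly exponential in $d$. With a smooth, strongly convex, non-quadratic training loss, two features suffice to confine it forever to an $O(1/\beta_0)$ neighborhood of its initial value. We also prove that both terms in the spacing of the local minimizers are necessary.

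## 1 INTRODUCTION

Fitting a model with training loss $l$ and a norm regularizer $R$ produces one solution for each weight $\lambda\ge0$. Selecting the weight by a validation loss $L$ is the bilevel problem

$$\min_{\lambda\ge0}\ \Phi(\lambda):=L(\mathbf x_\lambda),\qquad \mathbf x_\lambda=\arg\min_{\mathbf x\in\mathbb R^d}\{l(\mathbf x)+\lambda R(\mathbf x)\}.\tag{1}$$

LDPM (Anonymous, n.d.) replaces the lower level by its Fenchel duality gap. With $\mathbf z=(\mathbf x,\lambda,\boldsymbol\rho,r)$, it solves

$$\min_{\mathbf z\in\mathcal Z}\ L(\mathbf x)+\beta p(\mathbf z),\qquad p(\mathbf z)=l(\mathbf x)+l^*(-\boldsymbol\rho)+\lambda r,\tag{2}$$

where $\mathcal Z=\{\mathbf z: R(\mathbf x)\le r,\ \|\boldsymbol\rho\|_*\le\lambda\}$ and $\|\cdot\|_*$ is the dual norm of $R$.

Theorem 2.9 of that paper relates approximate global solutions of (2) to (1). Its Theorem 3.6 shows that limit points of projected gradient descent are stationary for (2). One would like to join the two and conclude that, for large or growing $\beta$, the algorithm approaches a stationary point of $\Phi$. We show that this fails even for the Lasso, and on a whole interval of starting values.

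### 1.1 MAIN CONTRIBUTIONS

Let $I=[1,2]$. In both of our examples $R=\|\cdot\|_1$, and $\Phi$ agrees on $[0,3]$ with any prescribed convex, 1-Lipschitz, 1-smooth function. The bounds on iterates concern Algorithm 1 below. They hold as long as they do not exceed the distance from $\lambda^0\in I$ to the endpoints of $I$.

- **Lasso (Theorem 4.3).** With $d=6n+3$ features and polynomially bounded constants, local minimizers of (2) occur in every subinterval of $I$ of length $\mathrm{poly}(d)/\beta+2^{1-n}$. For every nondecreasing schedule,
$$|\lambda^k-\lambda^0|\le \mathrm{poly}(d)\Big(\frac1{\beta_0}+2^{-n}\Big(1+\log\frac{\beta_k}{\beta_0}\Big)\Big).$$
- **Two features (Theorem 4.5).** For a non-quadratic loss of condition number at most 2, the terms containing $2^{-n}$ disappear. Every point of $I$ is then a limit of local minimizers of (2).
- **Limits of the phenomenon (Proposition 2.4).** If $\Phi$ is nonconstant, the stationary points always leave a gap of order $1/\beta$. A strongly convex Lasso has at most $2\cdot3^d$ spurious limits, so the worst-case number is $2^{\Theta(d)}$. For any norm, almost every perturbation $l+\sigma L$ of the training loss has none.

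These results do not contradict the two LDPM theorems. They show that the step from one to the other is unavailable under the assumptions of that paper.

### 1.2 RELATED WORK

**Penalty methods for bilevel optimization.** The duality reformulation is due to Chen et al. (2024). Shen & Chen (2023) relate value-function penalties to relaxed bilevel problems. For smooth, strongly convex lower levels with Lipschitz Hessians, Kwon et al. (2023) show that the penalty gradient is within $O(1/\beta)$ of the hypergradient. Minimizing $p$ over $(\boldsymbol\rho,r)$ gives the value-function penalty, so our statements about local minimizers apply to it too.

**Spurious solutions.** Nonunique multipliers can create artificial local minimizers (Dempe & Dutta, 2012), but our multipliers are unique. Three recent examples are closer to ours.

- In arXiv:2612.32369, infeasible local minimizers of a gap penalty converge to a local maximizer of the bilevel problem.
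- Theorem 4.1 of arXiv:2612.13051 exhibits a failure of the penalty iteration with a smooth hyperobjective and a strongly convex lower level. It uses two identical lower-level coordinates, a cancellation that we also use. Its penalty direction is correct outside a shrinking strip around one line.
- Fearnley et al. (2024) observe that coinciding kinks create false KKT points when a quadratic program simulates a circuit.

In these examples the failure is localized. We determine how dense it can be, and we control the iterates under changing penalties.

**Tools.** Exponentially long Lasso paths are due to Mairal & Yu (2012). Their length alone does not give our result, since we need the validation curve to remain simple. We generate oscillations by composing tent maps, as in Telgarsky (2016). We encode the gates by squared residuals and complementarity products, as in Fearnley et al. (2024), and add a slight contraction that makes the encoding convex and polynomially conditioned. Pinning by fine oscillations is familiar in mechanics (Abeyaratne et al., 1996). Our length estimates follow the style of Attouch et al. (2013).

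## 2 LANDSCAPE OF THE PENALIZED PROBLEM

We first eliminate all variables except $\lambda$. We then bound how badly the stationary points of (2) can behave. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 2.1 REDUCTION TO THE HYPERPARAMETER

**Assumption 2.1.** For some $N\ge100$, the loss $l$ is $(1/N)$-strongly convex and $N$-smooth. The loss $L$ is convex, $N$-Lipschitz and $N$-smooth, and $R\le N\|\cdot\|$.

Write $s=1/\beta$ and $Q_s=p+sL$. For $s\ge0$, let $V(\lambda,s)$ and $\mathbf x_{\lambda,s}$ be the minimum and the minimizer of $l+sL+\lambda R$. Set

$$\Phi_s(\lambda)=L(\mathbf x_{\lambda,s}),\qquad \mathbf z_{\lambda,s}=(\mathbf x_{\lambda,s},\lambda,-\nabla l(\mathbf x_\lambda),R(\mathbf x_{\lambda,s})).$$

**Lemma 2.2.** *Suppose Assumption 2.1 holds, and let $\lambda,s>0$.*

*(a) Among points of $\mathcal Z$ with hyperparameter $\lambda$, the unique minimizer of $Q_s$ is $\mathbf z_{\lambda,s}$. Its value is $sF_s(\lambda)$, where*
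$$F_s(\lambda)=\frac{V(\lambda,s)-V(\lambda,0)}s=\frac1s\int_0^s\Phi_\tau(\lambda)\,d\tau.\tag{3}$$

*(b) If $\lambda$ locally minimizes $F_s$, then $\mathbf z_{\lambda,s}$ locally minimizes (2). If a stationary point of (2) has hyperparameter $\lambda$, then $F_s'(\lambda)=0$.*

*(c) Every $\mathbf z\in\mathcal Z$ with $\lambda\ge1$ satisfies $|L(\mathbf x)-\Phi(\lambda)|\le N^2\sqrt{p(\mathbf z)}$. If also $p(\mathbf z)\le1$, then $\|\mathbf z-\mathbf z_{\lambda,0}\|\le N^2\sqrt{p(\mathbf z)}$. Moreover, $\sqrt{p(\mathbf z_{\lambda,s})}\le N^2s$ for $\lambda\ge1$.*

The discrepancy between the two problems is the *gain*

$$\Gamma_s(\lambda):=s\Phi(\lambda)-sF_s(\lambda)=\max_{\mathbf x}\big\{s(\Phi(\lambda)-L(\mathbf x))-[l(\mathbf x)+\lambda R(\mathbf x)-V(\lambda,0)]\big\}.\tag{4}$$

It measures the benefit of leaving the regularization path. Our examples make it oscillate without changing $\Phi$.

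### 2.2 LIMITS OF STATIONARY POINTS

**Definition 2.3.** A number $\bar\lambda>0$ is a *spurious limit* if it is not Clarke stationary for $\Phi$, but is the limit of hyperparameters of stationary points of (2) along a sequence $\beta\to\infty$.

**Proposition 2.4.** *Suppose Assumption 2.1 holds.*

*(a) Let $\Phi$ have difference quotient $m\ne0$ between $0<\lambda_1<\lambda_2$. For all large $\beta$, some open interval of radius $|m|/(4N^3\beta)$, centered in $(\lambda_1,\lambda_2)$, contains no hyperparameter of a stationary point of (2).*

*(b) If $l$ is quadratic and $R=\|\cdot\|_1$, there are at most $2\cdot3^d$ spurious limits.*

*(c) For almost every $\sigma>0$, the instance with training loss $l+\sigma L$ has no spurious limit.*

In (c), stationarity refers to the validation curve of the perturbed instance. The proofs are in Appendix A.

## 3 TRAPPING THE PENALTY ITERATION

We study the single-regularizer LDPM iteration with its prescribed initialization, and we also allow the penalty to grow. We take steps up to the inverse smoothness constant, whereas the LDPM paper permits up to twice the inverse of its smoothness bound.

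**Algorithm 1** Projected gradient descent for (2)

1. Choose $\lambda^0>0$ and $0<\beta_0\le\beta_1\le\cdots$. Set $\mathbf z^0=\mathbf z_{\lambda^0,0}$.
2. For $k=0,1,\dots$, choose $0<\eta_k\le1/\mathrm{Lip}(\nabla(L+\beta_kp))$ and set
$$\mathbf z^{k+1}=\mathrm{proj}_{\mathcal Z}\big(\mathbf z^k-\eta_k\nabla(L+\beta_kp)(\mathbf z^k)\big).$$

A sublevel-set argument cannot confine these iterates. The starting value is $\Phi(\lambda^0)$, and $F_s\le\Phi$, so no barrier in the descent direction is that high. We instead show that the iterates lose height before they reach the barrier.

**Definition 3.1.** An *$s$-trap* is an interval $[c-2\omega,c+2\omega]\subseteq I$, with $\omega\ge2N^{17}s$, such that:

- $\Phi$ varies by at most $s/N^2$ on the interval;
- $\Gamma_s(\lambda)\ge\Gamma_s(\lambda')+s^2/N$ whenever $\lambda$ is in the *well* $|\lambda-c|\le N^{17}s$ and $\lambda'$ is in the *walls* $\big||\lambda'-c|-\omega\big|\le N^{17}s$.

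In a trap, $F_s(c)<F_s(c\pm\omega)$. By Lemma 2.2(b), every trap therefore contains the hyperparameter of a local minimizer of (2).

**Lemma 3.2.** *Suppose Assumption 2.1 holds. Consider a step $\mathbf z\mapsto\mathbf z^+$ of Algorithm 1 with penalty $1/s$. Write $p=p(\mathbf z)$, $p^+=p(\mathbf z^+)$, $\Delta=\|\mathbf z^+-\mathbf z\|$ and $\delta=Q_s(\mathbf z)-Q_s(\mathbf z^+)$.*

*(a) We have $\delta\ge\Delta^2/2$, $\sqrt{p^+}\le\sqrt p+Ns$ and $\Delta\le\sqrt{2p}+2Ns$.*

*(b) Let $\mathbf z'\in\mathcal Z$ have the same hyperparameter as $\mathbf z$. If $\|\mathbf z-\mathbf z'\|\le D$ and $Q_s(\mathbf z)-Q_s(\mathbf z')\ge g$ with $0<g\le D^2$, then $\delta\ge g\Delta/(2D)$.*

*(c) If $\lambda\ge1$ and $N^4s\le\sqrt p\le1$, then $\Delta\le N^3(\sqrt p-\sqrt{p^+})$.*

**Proposition 3.3.** *Suppose Assumption 2.1 holds. Let $s_k=1/\beta_k$, and fix $h\ge0$ and an index $K$. Suppose that for every $s\in[s_K,s_0]$, each subinterval of $I$ of length $N^{20}s+h$ contains an $s$-trap. Put*
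$$B=N^{30}s_0+h\big(1+N^9\log(s_0/s_K)\big).$$
*If $[\lambda^0-B,\lambda^0+B]\subseteq I$, then $|\lambda^k-\lambda^0|\le B$ for all $k\le K$.*

The proofs are in Appendix B. We have not optimized the powers of $N$.

## 4 HARD INSTANCES

Fix any convex, 1-Lipschitz, 1-smooth $\varphi:\mathbb R\to\mathbb R$. One choice is $\varphi(\lambda)=\lambda$. Another is the Huber function equal to $\frac12(\lambda-\frac32)^2$ on $I$, which one unit gradient step minimizes from anywhere in $I$.

### 4.1 LASSO

Fix $n\ge2$, $0<\theta\le1/(12n)$ and $0<a\le1$, and put $q=1-1/(2n)$. We will generate the sawtooth functions

$$\sigma_j(\lambda)=\mathrm{dist}(\lambda-1,\,2^{1-j}\mathbb Z),\qquad j=0,\dots,n.$$

For $\mathbf u,\mathbf v,\mathbf y\in\mathbb R^n$, write $S_j=u_j+v_j$ and $D_j=u_j-v_j$. Define

$$J_\lambda(\mathbf u,\mathbf v)=\big(D_1-\lambda+\tfrac32\big)^2+2n\sum_{j<n}\big(D_{j+1}+qS_j-q^j2^{-j-1}\big)^2+2\sum_{j\le n}u_jv_j,$$

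$$H(\mathbf u,\mathbf v,\mathbf y)=\sum_{j\le n}\Big[\tfrac12y_j^2+\theta y_j\big(2^{-j}-q^{1-j}S_j\big)\Big].$$

The function $J_\lambda$ will force $2^{-j}-q^{1-j}S_j=\sigma_j(\lambda)$. Feature $y_j$ then stays inactive on $I$, but it reaches its activation threshold at every zero of $\sigma_j$.

One extra feature $x_0$ lets the $\ell_1$ penalty supply the input $\lambda$. For $\boldsymbol\xi=(x_0,\mathbf u,\mathbf v,\mathbf y)\in\mathbb R^{3n+1}$, set

$$m(\boldsymbol\xi)=\mathbf 1^\top\boldsymbol\xi+2D_1,\qquad f(\boldsymbol\xi)=\tfrac12(m-5)^2+J_0+H.$$

We take two copies of this block and one scalar, so that $\mathbf x=(\boldsymbol\xi,\boldsymbol\xi',x_*)$, and let

$$l(\mathbf x)=f(\boldsymbol\xi)+f(\boldsymbol\xi')+\tfrac12(x_*-3)^2,\qquad L(\mathbf x)=\mathbf 1^\top\mathbf y'-\mathbf 1^\top\mathbf y+a\varphi(3-x_*).\tag{5}$$

**Lemma 4.1.** *The eigenvalues of $\nabla^2l$ lie between $\Omega(n^{-2})$ and $O(n)$, uniformly in $\theta$. In particular, up to an additive constant, $l(\mathbf x)=\frac12\|A\mathbf x-\mathbf b\|^2$ with $A$ invertible.*

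**Lemma 4.2.** *For (5) with $R=\|\cdot\|_1$, we have $\Phi(\lambda)=a\varphi(\min\{\lambda,3\})$ for all $\lambda\ge0$. For $\lambda\in I$ and $0<s\le1/n$,*
$$0\le\Gamma_s(\lambda)-\frac12\sum_{j=1}^n\big(s-\theta\sigma_j(\lambda)\big)_+^2\le\big(18n^2\theta^2+\tfrac12a^2\big)s^2.\tag{6}$$

The sum in (6) has a peak at each dyadic point that the scale $s$ resolves. Choosing $\theta$ and $a$ polynomially small, and then rescaling $L$, gives the main result.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ and $d=6n+3$, there is an instance with $R=\|\cdot\|_1$ and $l(\mathbf x)=\frac12\|A\mathbf x-\mathbf b\|^2$ on $\mathbb R^d$. The matrix $A^\top A$ has condition number $O(d^3)$, Assumption 2.1 holds with constant $d^C$, and:*

*(i) $\Phi(\lambda)=\varphi(\min\{\lambda,3\})$ for all $\lambda\ge0$.*

*(ii) For every $\beta$, each subinterval of $I$ of length $d^C/\beta+2^{1-n}$ contains the hyperparameter of a local minimizer of (2). Each point of $(1,2)\cap2^{1-n}\mathbb Z$ is a limit of such hyperparameters as $\beta\to\infty$.*

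*(iii) Every run of Algorithm 1 satisfies*
$$|\lambda^k-\lambda^0|\le B_k:=d^C\Big(\frac1{\beta_0}+2^{-n}\Big(1+\log\frac{\beta_k}{\beta_0}\Big)\Big)$$
*whenever $[\lambda^0-B_k,\lambda^0+B_k]\subseteq I$.*

For $\varphi(\lambda)=\lambda$, part (ii) gives $2^{n-1}-1$ spurious limits. This matches Proposition 2.4(b) up to the constant in the exponent.

If $\lambda^0\in[1.1,1.9]$ and $\beta_0\ge20d^C$, part (iii) shows that moving by more than $0.1$ requires $\beta_k\ge\beta_0\exp(2^{\Omega(d)})$ as $d\to\infty$. Under a polynomially growing schedule, this takes doubly exponentially many iterations.

**Remark 4.4.** The bound at iteration $k$ does not require exact data. Part (iii) remains true after adding to $l$ any linear term of norm at most $1/\beta_k$ (Appendix C.3).

### 4.2 TWO FEATURES

By Proposition 2.4(b), a Lasso has only finitely many spurious limits. The strong convexity and smoothness in Assumption 2.1 impose no such restriction.

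**Theorem 4.5.** *There are an absolute constant $C$ and an instance on $\mathbb R^2$ with $R=\|\cdot\|_1$ that satisfies Assumption 2.1 with constant $C$. Its loss $l$ is $\frac23$-strongly convex and $\frac43$-smooth, and:*

*(i) $\Phi(\lambda)=\varphi(\min\{\lambda,3\})$ for all $\lambda\ge0$.*

*(ii) For every $\beta$, each subinterval of $I$ of length $C/\beta$ contains the hyperparameter of a local minimizer of (2).*

*(iii) If $[\lambda^0-C/\beta_0,\lambda^0+C/\beta_0]\subseteq I$, then every run of Algorithm 1 satisfies $\sup_k|\lambda^k-\lambda^0|\le C/\beta_0$.*

The order $1/\beta$ in (ii) is optimal by Proposition 2.4(a). Unlike the loss in Theorem 4.3, this one is not twice continuously differentiable, and we do not give a closed form for its conjugate. The proofs for this section are in Appendix C.

## 5 CONCLUSIONS

The duality-gap penalty approximates the validation curve to within $O(1/\beta)$. An error of that size can still create local minimizers throughout the search interval and stop the iteration near its starting point. In the worst case, increasing the penalty does not help for general smooth losses, and it does not help for the Lasso before the penalty is doubly exponential. A guarantee that the iteration approaches stationarity for (1) therefore needs a further ingredient, such as nondegeneracy or the perturbation in Proposition 2.4(c).

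Our examples are worst-case constructions with large constants, and they make no claim about typical data. We leave open whether Theorem 4.3 holds with a bounded condition number, and whether nonmonotone penalty schedules escape efficiently.

## REFERENCES

R. Abeyaratne, C. Chu, and R. D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. *Philosophical Magazine A*, 73, 1996.

Anonymous. Lower-level duality based penalty methods for hyperparameter optimization. Manuscript under double-blind review, n.d.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 2013.

H. Chen, H. Xu, R. Jiang, and A. M.-C. So. Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. arXiv:2403.00314, 2024.

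*Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions.* arXiv:2612.13051, 2026.

S. Dempe and J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming*, 131, 2012.

J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. In *STOC*, 2024. arXiv:2311.13738.

J. Kwon, D. Kwon, S. Wright, and R. D. Nowak. A fully first-order method for stochastic bilevel optimization. In *ICML*, 2023.

J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

*On local minimizers of the gap penalty for generalized bilevel programs.* arXiv:2612.32369, 2026.

H. Shen and T. Chen. On penalty-based bilevel gradient descent method. In *ICML*, 2023.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

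## A PROOFS FOR SECTION 2

Strong convexity gives
$$\|\mathbf x_{\lambda,s}-\mathbf x_{\lambda',s'}\|\le N^2(|\lambda-\lambda'|+|s-s'|).\tag{7}$$
By Danskin's theorem, $V$ is continuously differentiable, with $\partial_\lambda V=R(\mathbf x_{\lambda,s})$ and $\partial_sV=\Phi_s(\lambda)$. Both derivatives are $N^3$-Lipschitz in each argument.

### A.1 PROOF OF LEMMA 2.2

On $\mathcal Z$ we have
$$p(\mathbf z)=[l(\mathbf x)+\lambda R(\mathbf x)-V(\lambda,0)]+[l^*(-\boldsymbol\rho)+V(\lambda,0)]+\lambda[r-R(\mathbf x)].\tag{8}$$
By Fenchel duality, the second bracket has minimum zero on $\|\boldsymbol\rho\|_*\le\lambda$, attained at $\boldsymbol\rho_\lambda=-\nabla l(\mathbf x_\lambda)$. This minimizer is unique because $l^*$ is $(1/N)$-strongly convex. Minimizing $Q_s$ over $r$, then $\boldsymbol\rho$, then $\mathbf x$ proves (a).

The first claim of (b) follows from $Q_s(\mathbf z)\ge sF_s(\lambda)$. For the second, $Q_s$ is convex when $\lambda$ is fixed, so a stationary point equals $\mathbf z_{\lambda,s}$. The curve $\lambda'\mapsto\mathbf z_{\lambda',s}$ is feasible and Lipschitz. Stationarity and smoothness give $F_s(\lambda')-F_s(\lambda)\ge-O(|\lambda'-\lambda|^2)$, so $F_s'(\lambda)=0$.

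For (c), identity (8) and $\lambda\ge1$ give
$$p\ge\frac{\|\mathbf x-\mathbf x_\lambda\|^2+\|\boldsymbol\rho-\boldsymbol\rho_\lambda\|^2}{2N}+r-R(\mathbf x).$$
Thus $|L(\mathbf x)-\Phi(\lambda)|\le N\sqrt{2Np}\le N^2\sqrt p$. If $p\le1$, then also
$$\|\mathbf z-\mathbf z_{\lambda,0}\|\le(1+N)\sqrt{2Np}+p\le N^2\sqrt p.$$
Finally, $Q_s(\mathbf z_{\lambda,s})\le s\Phi(\lambda)$ yields $p\le sN^2\sqrt p$ at $\mathbf z_{\lambda,s}$. □

### A.2 PROOF OF PROPOSITION 2.4

(a) By (3) and (7), $F_s\to\Phi$ uniformly. For small $s$, the mean value theorem gives a point of $(\lambda_1,\lambda_2)$ where $|F_s'|\ge|m|/2$. By (3), $F_s'$ is $(2N^3/s)$-Lipschitz. Apply Lemma 2.2(b).

(b) Let $X(\lambda,\mathbf g)$ minimize $l(\mathbf x)+\mathbf g^\top\mathbf x+\lambda\|\mathbf x\|_1$. For each sign pattern in $\{-1,0,1\}^d$, the optimality conditions with weak inequalities define a closed polyhedron in $(\lambda,\mathbf g)$ on which $X$ has an affine formula. These polyhedra cover the half-space $\lambda\ge0$. Each meets the axis $\mathbf g=0$ in an interval, possibly empty. Exclude the at most $2\cdot3^d$ endpoints of these intervals.

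Let $\bar\lambda>0$ be any other point. A small ball around $(\bar\lambda,0)$ meets only polyhedra that contain a segment of the axis around $\bar\lambda$. Their affine formulas therefore have the same coefficient $\dot{\mathbf x}$ of $\lambda$. Hence, within the ball,
$$X(\lambda,\mathbf g)-X(\lambda',\mathbf g)=(\lambda-\lambda')\dot{\mathbf x}.$$

Now $\mathbf x_{\lambda,\tau}=X(\lambda,\tau\nabla L(\mathbf x_{\lambda,\tau}))$, and $X$ is Lipschitz in $\mathbf g$. With (7), for $\lambda,\lambda'$ near $\bar\lambda$ and small $\tau$,
$$\mathbf x_{\lambda,\tau}-\mathbf x_{\lambda',\tau}=(\lambda-\lambda')(\dot{\mathbf x}+O(\tau)).$$
By (3), $F_s'(\lambda)\to\nabla L(\mathbf x_{\bar\lambda})^\top\dot{\mathbf x}=\Phi'(\bar\lambda)$ as $(\lambda,s)\to(\bar\lambda,0)$. So $\bar\lambda$ is not a spurious limit.

(c) Take a rational open interval $U\subset(0,\infty)$, a sign, and a rational $\varepsilon>0$. Let $E$ be the closed set of $\tau\ge0$ for which all difference quotients of $\pm\Phi_\tau$ on $U$ are at least $\varepsilon$. There are countably many such sets. By Lebesgue's density theorem, almost every $\sigma$ is a density point of every one that contains it. Fix such a $\sigma$.

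The perturbed instance has validation curve $\Phi_\sigma$ and reduced objective $s^{-1}\int_\sigma^{\sigma+s}\Phi_\tau\,d\tau$. If $\bar\lambda$ is not Clarke stationary for $\Phi_\sigma$, then $\sigma$ belongs to some $E$ with $\bar\lambda\in U$. The signed difference quotients of the reduced objective on $U$ are then at least $\varepsilon-o(1)(\varepsilon+N^3)$, which is positive for small $s$. By Lemma 2.2(b), $\bar\lambda$ is not a limit of stationary points. □

## B PROOFS FOR SECTION 3

### B.1 PROOF OF LEMMA 3.2

The step is a projected gradient step for $Q_s$ with size $\eta\le1/\mathrm{Lip}(\nabla Q_s)$. The term $\lambda r$ forces $\mathrm{Lip}(\nabla Q_s)\ge1$, so $\eta\le1$. Put
$$M=-\min_{\mathbf z''\in\mathcal Z}\Big\{\nabla Q_s(\mathbf z)^\top(\mathbf z''-\mathbf z)+\frac{\|\mathbf z''-\mathbf z\|^2}{2\eta}\Big\}.$$
The descent lemma and the strong convexity of this model give $\delta\ge M\ge\Delta^2/(2\eta)$.

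(a) We obtain $\delta\ge\Delta^2/2$, and hence $0\le p^+\le p+sN\Delta-\Delta^2/2$. Both remaining bounds follow.

(b) Convexity at fixed $\lambda$ gives $\nabla Q_s(\mathbf z)^\top(\mathbf z'-\mathbf z)\le-g$. The feasible test point $\mathbf z+(\eta g/D^2)(\mathbf z'-\mathbf z)$ yields $M\ge\eta g^2/(2D^2)$. Take the geometric mean with $M\ge\Delta^2/(2\eta)$.

(c) By Lemma 2.2(c), part (b) applies with $\mathbf z'=\mathbf z_{\lambda,0}$, $g=p/2$ and $D=N^2\sqrt p$. Thus
$$p-p^+\ge\delta-sN\Delta\ge\Big(\frac1{4N^2}-\frac1{N^3}\Big)\sqrt p\,\Delta\ge\frac{\sqrt p\,\Delta}{8N^2}.$$
Divide by $\sqrt p+\sqrt{p^+}\le2\sqrt p$ and use $16N^2\le N^3$. □

### B.2 PROOF OF PROPOSITION 3.3

We use induction on $K$. Since $B$ is nondecreasing in $K$, we may assume $\lambda^k\in I$ for $k<K$. Write $p_k,\Delta_k,\delta_k$ for the quantities in Lemma 3.2.

The hypothesis gives $s_0\le N^{-30}$, and $p_0=0$. By Lemma 3.2(a,c), $\sqrt{p_k}$ can increase only from a value below $N^4s_k$, and then by at most $Ns_k$. Hence $\sqrt{p_k}\le2N^4s_0\le1$ throughout.

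**Step 1: epochs.** Let $\zeta=N^{-9}$. For each $s$ of the form $s_0(1-\zeta)^i$, group the steps $k<K$ with $s_k\in((1-\zeta)s,s]$ into an epoch. There are at most $1+N^9\log(s_0/s_K)$ nonempty epochs, and their values of $s$ sum to at most $N^9s_0$.

The *first phase* of an epoch lasts until the first iterate with $\sqrt{p_k}\le N^4s$. The remainder is the *second phase*. Either phase may be empty. By the argument above and Lemma 3.2(a), the second phase satisfies
$$\sqrt{p_k}\le2N^4s,\qquad\Delta_k\le3N^4s.\tag{9}$$

Across a second phase, $\sqrt p$ increases by at most $2N^4s$. Since $p_0=0$, telescoping Lemma 3.2(c) bounds the total length of all first phases by
$$N^3\cdot2N^4\cdot N^9s_0=2N^{16}s_0.$$

**Step 2: a second phase cannot cross an $s$-trap.** Suppose it does. By symmetry, let it pass from $\lambda\ge c+\omega$ to $\lambda\le c-\omega$. Take a minimal index interval $[k',k'']$ on which this happens. By (9), all its iterates lie in the trap, and $\lambda^{k''}$ lies in a wall.

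By Lemma 2.2(c) and (9), $L$ varies by at most $s/N^2+4N^6s\le5N^6s$ over these iterates and the points $\mathbf z_{\lambda^k,s}$. Put $\varepsilon=s^2/N^2$, so that $\zeta s\cdot5N^6s\le\varepsilon$.

For $k'\le i\le j\le k''$,
$$Q_s(\mathbf z^j)-Q_s(\mathbf z^i)=-\sum_{k=i}^{j-1}\delta_k+\sum_{k=i}^{j-1}(s-s_k)\big(L(\mathbf x^{k+1})-L(\mathbf x^k)\big).$$
The weights $s-s_k$ are nondecreasing and lie in $[0,\zeta s]$. Summation by parts therefore bounds the last sum by $\varepsilon$. Define $E_k=Q_s(\mathbf z^k)-s\Phi(\lambda^k)$. Since $s\Phi$ varies by at most $\varepsilon$ on the trap,
$$E_j-E_i+\sum_{k=i}^{j-1}\delta_k\le2\varepsilon.\tag{10}$$
By (9) and Lemma 2.2(c), $-2N^6s^2\le E_k\le(4N^8+2N^6)s^2$. Hence
$$\sum_{k=k'}^{k''-1}\delta_k\le5N^8s^2.\tag{11}$$

Now let $k\in[k',k'']$ have $\lambda^k$ in the well. Inequality (10) and Lemma 2.2(a) give
$$E_k\ge E_{k''}-2\varepsilon\ge-\Gamma_s(\lambda^{k''})-2\varepsilon.$$
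By the definition of a trap,
$$Q_s(\mathbf z^k)-Q_s(\mathbf z_{\lambda^k,s})=E_k+\Gamma_s(\lambda^k)\ge(N-2)\varepsilon.$$
Replacing $Q_s$ by $Q_{s_k}$ changes this difference by at most $\varepsilon$. By Lemma 2.2(c), the two points are at distance at most $3N^6s$. Lemma 3.2(b) with $g=\varepsilon$ gives $\delta_k\ge s\Delta_k/(6N^8)$.

The steps that start in the well have total length at least $2N^{17}s-3N^4s\ge N^{17}s$. Therefore $\sum\delta_k\ge N^9s^2/6$. This contradicts (11), because $N\ge100$.

**Step 3: summation.** The first-phase lengths, together with the numbers $N^{20}s+h$ over all nonempty epochs, sum to at most
$$(2N^{16}+N^{29})s_0+h\big(1+N^9\log(s_0/s_K)\big)\le B.$$
Consider the earliest second phase, if any, that moves $\lambda$ by at least $N^{20}s+h$ from its starting value. It crosses an interval of that length adjacent to the starting value. This interval lies within $B$ of $\lambda^0$, hence in $I$, so it contains an $s$-trap. That contradicts Step 2. No such phase exists, and thus $|\lambda^K-\lambda^0|\le B$. □

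## C PROOFS FOR SECTION 4

### C.1 PROOF OF LEMMA 4.1

Since $2u_jv_j=\frac12(S_j^2-D_j^2)$, the homogeneous quadratic part of $J_\lambda$ is
$$J^{(2)}=\tfrac12D_1^2+\tfrac12S_n^2+\sum_{j<n}\Big[2n(D_{j+1}+qS_j)^2+\tfrac12S_j^2-\tfrac12D_{j+1}^2\Big].$$
In one bracket, drop the indices and put $e=D+qS$. Convexity of the square gives
$$D^2\le e^2/(1-q)+qS^2=2ne^2+qS^2.$$
The bracket is therefore at least $ne^2+S^2/(4n)$, which is at least $(D^2+S^2)/(8n)$. Summing,
$$J^{(2)}(\mathbf u,\mathbf v)\ge\|(\mathbf u,\mathbf v)\|^2/(4n).\tag{12}$$

Let $\mathbf w=(\mathbf u,\mathbf v,\mathbf y)$. Since $q^{1-j}\le2$, the cross term in $H$ has absolute value at most
$$2\sqrt2\,\theta\|\mathbf y\|\|(\mathbf u,\mathbf v)\|\le\|\mathbf w\|^2/(8n).$$
So the quadratic part of $f$ is at least $m^2/2+\|\mathbf w\|^2/(8n)$. The lower bound follows from $x_0^2\le2m^2+O(n)\|\mathbf w\|^2$. The upper bound follows from $m^2=O(n)\|\boldsymbol\xi\|^2$ and $J^{(2)}=O(n)\|\mathbf w\|^2$. □

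### C.2 PROOF OF LEMMA 4.2

The lower-level problem separates over the three blocks. Uniqueness gives $\boldsymbol\xi=\boldsymbol\xi'$ at its solution, and $x_*=(3-\lambda)_+$. This proves the formula for $\Phi$.

Fix $\lambda\in I$, and let $\boldsymbol\xi^-$ denote the negative part of $\boldsymbol\xi$. We have $\|\boldsymbol\xi\|_1=m-2D_1+2\|\boldsymbol\xi^-\|_1$. Up to a constant depending on $\lambda$, the block objective $f+\lambda\|\cdot\|_1$ therefore equals
$$\mathcal E(\boldsymbol\xi)=\tfrac12(m-5+\lambda)^2+J_\lambda+H+2\lambda\|\boldsymbol\xi^-\|_1.$$

**The sawtooth solution.** We have $\sigma_0=\lambda-1$ and $\sigma_j=2^{-j}-|\sigma_{j-1}-2^{-j}|$. Let $\bar u_j$ and $\bar v_j$ be the positive and negative parts of
$$\bar D_j=q^{j-1}(\sigma_{j-1}-2^{-j}).$$
Then $\bar S_j=q^{j-1}(2^{-j}-\sigma_j)\le2^{-j}$, and every term of $J_\lambda(\bar{\mathbf u},\bar{\mathbf v})$ vanishes.

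The gradient of $J_\lambda$ at this point is $(2\bar{\mathbf v},2\bar{\mathbf u})$. It has entries in $[0,1]$ and is orthogonal to $(\bar{\mathbf u},\bar{\mathbf v})$. With $\mathbf e=(\mathbf u,\mathbf v)-(\bar{\mathbf u},\bar{\mathbf v})$, inequality (12) gives
$$J_\lambda(\mathbf u,\mathbf v)+2\lambda\|(\mathbf u,\mathbf v)^-\|_1\ge\|\mathbf e\|^2/(4n).\tag{13}$$

**The response to a linear term.** For $|t|\le1/n$, put $y_j^t=(t-\theta\sigma_j)_+$. We claim that
$$\tfrac12\|\mathbf y^t\|^2\le\max_{\boldsymbol\xi}\{t\mathbf 1^\top\mathbf y-\mathcal E(\boldsymbol\xi)\}\le\big(\tfrac12+18n\theta^2\big)\|\mathbf y^t\|^2.\tag{14}$$

For the lower bound, take $(\bar{\mathbf u},\bar{\mathbf v},\mathbf y^t)$ and choose $x_0$ so that $m=5-\lambda$. Each of $\sum_j\bar S_j$, $2\bar D_1$ and $\mathbf 1^\top\mathbf y^t$ is at most 1, so $x_0\ge0$. The value at this point is $\frac12\|\mathbf y^t\|^2$.

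For the upper bound, the function $y\mapsto(t-\theta\sigma_j)y-\frac12y^2-2\lambda y^-$ is 1-strongly concave, with maximum $\frac12(y_j^t)^2$ at $y_j^t$. Replacing $S_j$ by $\bar S_j$ changes $H$ by at most $3\theta\|\mathbf y\|\|\mathbf e\|$. With (13),
$$t\mathbf 1^\top\mathbf y-\mathcal E\le\tfrac12\|\mathbf y^t\|^2-\tfrac12\|\mathbf y-\mathbf y^t\|^2+3\theta\|\mathbf y\|\|\mathbf e\|-\frac{\|\mathbf e\|^2}{4n}.$$
The last two terms sum to at most
$$9n\theta^2\|\mathbf y\|^2\le18n\theta^2\big(\|\mathbf y-\mathbf y^t\|^2+\|\mathbf y^t\|^2\big).$$
Since $18n\theta^2\le\frac12$, (14) follows.

**The gain.** At $t=0$, (14) and its test point show that $\min\mathcal E=0$ and that the lower-level solution has $\mathbf y=0$. The maximum in (4) separates over the blocks.

- The first block contributes (14) with $t=s$, where $\|\mathbf y^s\|^2\le ns^2$.
- The second block contributes (14) with $t=-s$, which is zero.
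- The scalar block contributes a number in $[0,a^2s^2/2]$, by 1-strong convexity and the Lipschitz bound on $\varphi$.

This proves (6). □

### C.3 PROOF OF THEOREM 4.3 AND REMARK 4.4

By Lemma 4.1, instance (5) satisfies Assumption 2.1 with some $N=O(n^2)$, $N\ge n$, independent of $\theta$ and $a$. Fix this $N$, and take $\theta=N^{-19}$ and $a=N^{-22}$.

**Traps.** Let $s\le N^{-21}$ and $\omega=2s/\theta$. Let $j\in\{1,\dots,n\}$ be the largest index with $2^{-j}\ge2\omega$. Take any $c\in1+2^{1-j}\mathbb Z$ with $[c-2\omega,c+2\omega]\subseteq I$. On this interval $\Phi$ varies by at most $4a\omega=8s/N^3$.

In the well, $\sigma_i\le N^{17}s$ for all $i\ge j$. By (6),
$$\Gamma_s\ge\tfrac12(n-j+1)(1-N^{-2})^2s^2\ge\tfrac12(n-j+1)s^2-s^2/N.$$

In the walls, $\omega/2\le|\lambda-c|\le2^{-j}$. Hence $\sigma_i\ge\sigma_j=|\lambda-c|\ge s/\theta$ for all $i\le j$, and
$$\Gamma_s\le\tfrac12(n-j)s^2+\big(18n^2\theta^2+\tfrac12a^2\big)s^2.$$

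The two bounds differ by at least $s^2/4$, so the interval is an $s$-trap. The centers have spacing $2^{1-j}\le\max\{8\omega,2^{1-n}\}$. Thus every subinterval of $I$ of length $N^{20}s+2^{1-n}$ contains a trap. For small $s$ we have $j=n$, and the traps shrink to the points listed in (ii).

**Rescaling.** Replace $L$ by $L/a$, which gives (i). Problem (2) with loss $L/a$ and penalty $\beta$ is a positive multiple of the problem with loss $L$ and $s=N^{22}/\beta$. The two problems have the same local minimizers and the same runs of Algorithm 1.

Choose $C$ so that $d^C\ge N^{52}$ for all $n\ge2$. Whenever (ii) or (iii) is not vacuous, the relevant values of $s$ are at most $N^{-30}$. The traps then give (ii), and Proposition 3.3 with $h=2^{1-n}$ gives (iii).

**Perturbations.** Add $\mathbf g^\top\mathbf x$ to $l$, with $\|\mathbf g\|\le1/\beta_k$. For $s\ge s_k=N^{22}/\beta_k$, we have $\|\mathbf g\|\le s/N^5$. In the unscaled instance, every $\mathbf x_{\lambda,\tau}$ moves by at most $N\|\mathbf g\|$. So every $\Phi_\tau$ changes by at most $s/N^3$, and by (3) the gain $\Gamma_s$ changes by at most $2s^2/N^3$. The intervals above remain traps, which proves Remark 4.4. □

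### C.4 PROOF OF THEOREM 4.5

**Construction.** Use the coordinates $u=(x_1+x_2)/2$ and $w=(x_1-x_2)/2$. Take a smooth $\chi\ge0$ supported in $(\frac12,2)$ with $\sum_{k\in\mathbb Z}\chi(2^kw)=1$ for $w>0$. For $0<\theta\le1$, define
$$g(u,w)=w^2\sum_{k\in\mathbb Z}\chi(2^kw)\big(1-\cos(2^k\theta u)\big),$$
which is zero for $w\le0$.

For $w>0$, at most two terms are nonzero at each point. By scaling, their Hessians are bounded by an absolute constant and their gradients are $O(w)$. So $\nabla g$ is Lipschitz on $\mathbb R^2$ with an absolute constant. Also $g\ge0$ and $|\partial_ug|\le2\theta|w|$.

Fix an absolute $\gamma\in(0,1]$ small enough that
$$l(\mathbf x)=\tfrac12\|\mathbf x-(3,3)\|^2+\gamma g(u,w)$$
is $\frac23$-strongly convex and $\frac43$-smooth for every such $\theta$. Put $N=200/\gamma$, $\theta=N^{-19}$, $a=N^{-22}$ and
$$L(\mathbf x)=-2w+a\varphi(3-u).$$
Assumption 2.1 holds. Since $g\ge0$ vanishes at $w=0$, the lower-level solution is $w=0$, $u_\lambda=(3-\lambda)_+$. Hence $\Phi(\lambda)=a\varphi(\min\{\lambda,3\})$.

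For $\lambda\in I$, formula (4) becomes
$$\Gamma_s(\lambda)=\max_{u,w}\Big\{s^2-(w-s)^2-(u-u_\lambda)^2-\gamma g-sa[\varphi(3-u)-\varphi(\lambda)]-2\lambda[\max(|u|,|w|)-u]\Big\}.$$

**Traps.** Let $s\le N^{-21}$, and let $k_0$ be the least integer with $2^{k_0}s>\frac13$. Put
$$P=\frac{2\pi}{\theta2^{k_0}}\in[3\pi s/\theta,\,6\pi s/\theta),\qquad\omega=P/16.$$
Take any center with $3-c\in P\mathbb Z$ and $[c-2\omega,c+2\omega]\subseteq I$.

We have $g(3-c,s)=0$. In the well, the test point $(u_\lambda,s)$ and the bound on $\partial_ug$ give $\Gamma_s\ge(1-2/N^2)s^2$.

In a wall, we use
$$\Gamma_s\le s^2+\tfrac12a^2s^2-\min_{u,w}\big\{(w-s)^2+\tfrac12(u-u_\lambda)^2+\gamma g\big\}.$$
If $|w-s|>s/2$ or $|u-u_\lambda|>s$, the expression in braces is at least $s^2/4$. Otherwise only $k_0\le k\le k_0+3$ contribute to $g$. At $3-c\pm\omega$ their phases are, up to sign and modulo $2\pi$, equal to $\pi/8,\pi/4,\pi/2,\pi$. Since $1-\cos(\pi/8)>1/14$ and $w\ge s/2$,
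$$g(u,w)\ge s^2/56-3\theta(N^{17}+1)s^2\ge s^2/100.$$
In both cases the expression in braces is at least $\gamma s^2/100=2s^2/N$.

The gain in the well therefore exceeds the gain in the walls by at least $(2/N-2/N^2-a^2/2)s^2\ge s^2/N$. Also $\Phi$ varies by at most $4a\omega\le s/N^2$ on the interval, so it is an $s$-trap. Since $P+4\omega\le N^{20}s$, every subinterval of $I$ of length $N^{20}s$ contains a trap.

Apply Proposition 3.3 with $h=0$, and rescale $L$ by $1/a$ as in Appendix C.3. The theorem follows with $C=N^{52}$. □
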